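# A SQUARE-ROOT BARRIER FOR EMPIRICAL BAYES ESTIMATION OF A LOCATION PARAMETER UNDER WORST-CASE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky (2002) studied empirical Bayes (EB) estimation of a location parameter for a class of bounded error densities whose Fourier transforms have bounded logarithmic derivatives. When the numerator and the denominator of the Bayes estimator are piecewise $\tau$ times differentiable, her rate exponent for the prior risk is below $\tau/(2\tau+1)$, which is half of her exponent for the posterior risk. We construct an error density in her class for which no estimator has an exponent above $\tau/(2\tau+1)$. Suppose further that $\tau\ge2$, that the prior has $2K$ moments and that the error has $\lambda$ moments, where $6\le\lambda\le2K$. We then obtain, for every error density in the class and up to a logarithmic factor, the exponent
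$$\frac{\tau}{2\tau+1}\left(1-\frac{3}{2(2K+\lambda-1)}\right).$$
In the worst case over the error density, this exponent is optimal if $(\tau-1)(2\lambda-1)\ge4K-1$, and in particular if $\lambda=2K$.

*Key words and phrases:* Empirical Bayes estimation, location parameter, prior risk, minimax lower bound, moment conditions.

## 1. Introduction

A Bayes estimator is a ratio of two functions. A common way of handling small values of the denominator, which goes back to Singh (1979), can cost a square root in the rate of convergence. It is natural to regard this as a defect of the proof. We show that, for a general location family, the loss can be real.

Let $X_i=\Theta_i+\xi_i$, $i=1,\dots,n+1$, where all the $\Theta_i$ and $\xi_i$ are independent. The errors $\xi_i$ have a known density $q$, and the $\Theta_i$ have an unknown distribution $G$. Put
$$p(y)=\int q(y-\theta)\,G(d\theta),\qquad \Phi(y)=\int(y-\theta)q(y-\theta)\,G(d\theta).$$
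Under squared loss, the Bayes estimator of $\Theta_{n+1}$ given $X_{n+1}=y$ is $\beta(y)=y-\Phi(y)/p(y)$. An EB estimator $\hat\beta_n(y)$ uses $X_1,\dots,X_n$ in place of $G$. Its posterior and prior risks in excess of those of $\beta$ are
$$R_n(y)=\boldsymbol E(\hat\beta_n(y)-\beta(y))^2,\qquad R_n=\int R_n(y)p(y)\,dy. \tag{1.1}$$
The quantity $R_n$ is also called the regret.

Pensky (2002) assumed that $q$ satisfies conditions C1 and C2 of Section 2. She obtained $R_n(y)=O((n^{-1}\ln n)^{2\tau/(2\tau+1)})$ at points near which $p$ and $\Phi$ have $\tau$ derivatives. Suppose that these derivatives exist and are bounded outside a finite set, and that $\boldsymbol E|\Theta|^{2K}$ and $\boldsymbol E|X|^\lambda$ are finite, with $K,\lambda>1$. Then her Corollary 1 gives $R_n=O((n^{-1}\ln n)^{\gamma_0})$, where
$$\gamma_0=\frac{\tau}{2\tau+1}\cdot\frac{K-1}{K}\cdot\frac{\lambda-1}{\lambda}. \tag{1.2}$$
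This improved on the result of Singh and Prasad (1989) for exponential errors. Since $X$ has a moment of order $\lambda$ exactly when both $\Theta$ and $\xi$ do, we may take $\lambda\le2K$ and treat $\lambda$ as a moment of the error.

Lower bounds for the posterior risk were derived by Pensky (1997) and Benhaddou and Pensky (2013). Later work on the prior risk has concentrated on the normal and Poisson models (Jiang and Zhang (2009), Polyanskiy and Wu (2021), Shen and Wu (2022), Chen and Wu (2026)). In the normal model with light-tailed priors, the regret is at most the squared Hellinger error in $p$ times logarithmic factors, so no square root is lost. Vashistha *et al.* (2026) treat general errors, but measure the risk on a compact set where $p$ is positive. We know of no improvement of (1.2) under Pensky's assumptions, and of no lower bound which explains its first factor.

We prove two results. For every integer $\tau\ge1$, $K>1$ and $1<\lambda\le2K$, there is an admissible error density for which no exponent above $\tau/(2\tau+1)$ can be attained, even if the constant in the bound may depend on the prior. For $\tau\ge2$ and $6\le\lambda\le2K$, the exponent (1.2) can be raised, up to logarithmic factors, to
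$$\gamma=\frac{\tau}{2\tau+1}\left(1-\frac{3}{2(2K+\lambda-1)}\right). \tag{1.3}$$
If, in addition, $(\tau-1)(2\lambda-1)\ge4K-1$, our example shows that no larger exponent is valid for all admissible error densities.

## 2. Construction of the empirical Bayes estimator

We write $\tilde f(\omega)=\int e^{-\mathrm i\omega x}f(x)dx$, $f_h(x)=h^{-1}f(x/h)$ for a rescaled kernel, and $\|f\|_r$ for the $L^r$ norm. For $\lambda>1$, let $\mathcal Q(\lambda)$ consist of the densities $q$ such that $\int|x|^\lambda q(x)dx<\infty$ and

C1. $\sup_x(1+|x|)q(x)<\infty$;

C2. $|\tilde q'(\omega)|\le Q|\tilde q(\omega)|$ for some $Q$ and all $\omega$.

By Gronwall's inequality, C2 implies
$$|\tilde q(\omega+u)-\tilde q(\omega)|\le(e^{Q|u|}-1)|\tilde q(\omega)|. \tag{2.1}$$
In particular, $\tilde q$ has no zeros. As in Pensky (2002), we use the relation
$$\tilde\Phi=\mathrm i\,(\tilde q'/\tilde q)\,\tilde p. \tag{2.2}$$

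For an integer $\tau\ge1$, let $\mathcal G=\mathcal G(q,\tau,K,M)$ be the set of priors with the following two properties:

* $\int|\theta|^{2K}G(d\theta)\le M$;
* outside a set of at most $M$ *exceptional points* of $[-M,M]$, which may depend on $G$, the functions $p$ and $\Phi$ have continuous derivatives of orders $0,\dots,\tau$ bounded by $M$.

Every prior covered by Pensky's Corollary 1 belongs to $\mathcal G$ for some $M$. The minimax prior risk is $R_n^*=\inf_{\hat\beta_n}\sup_{G\in\mathcal G}R_n$.

In the rest of this section, $\tau\ge2$, $6\le\lambda\le2K$ and $n$ is large. Put $\kappa=2K+\lambda-1$ and
$$h_0=n^{-1/(2\tau+1)},\qquad \varepsilon=h_0^\tau=(nh_0)^{-1/2},\qquad L=\varepsilon^{-1/\kappa},$$
$$\rho=\varepsilon L^{3/2}=n^{-\gamma},\qquad T_*=\rho^{-1/(2K-2)}.$$
Let $\mathcal T=\{L,2L,4L,\dots\}\cap[L,T_*]$ and $h_T=h_0(L/T)^{12}$. Since $11\le\kappa\le4K-1$,
$$L\le T_*\le L^{19/8},\qquad nh_T\ge L^{22-33/2}\ge T^2\quad(T\in\mathcal T). \tag{2.3}$$

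The estimator is based on a prior which agrees with the data on two families of test functions.

*The first family.* Fix a smooth kernel $W$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\tau-1$. Let $f_s(x)=e^{-x^2}q(x+s)$, and define real functions $\Pi_{T,s}$ by
$$\tilde\Pi_{T,s}(\omega)=\tilde f_s(-\omega)\,\tilde W(h_T\omega)/\tilde q(\omega). \tag{2.4}$$
Let $\mathcal F$ consist of the functions
$$W((y-\cdot)/h)\quad(n^{-1}\le h\le1,\ |y|\le n),\qquad \Pi_{T,s}(t-\cdot)\quad(T\in\mathcal T,\ |s|,|t|\le n^2).$$
In the uniform norm, these functions depend on $y,h,s,t$ with Lipschitz constants polynomial in $n$ (see Lemma 4). Hence $\mathcal F$ has an $n^{-10}$-net $\mathcal F_1$ in this norm with $\ln|\mathcal F_1|\le C\ln n$.

*The second family.* Put $\eta_n=T_*n^{-\tau/(\tau+1)}$. On an interval of length at most one, a ball of $C^\tau$ has a uniform $u$-net of log-cardinality at most $Cu^{-1/\tau}$ (Kolmogorov and Tikhomirov (1959)). Enclose the exceptional points in cells of a grid of step $1/n$, and apply this bound with $u=n^{-\tau/(\tau+1)}$ on the remaining pieces. We obtain a set $\mathcal N$ of nonnegative functions, with $\ln|\mathcal N|\le Cn\eta_n$, which approximates every marginal density from $\mathcal G$ within $C\eta_n$ in $L^1[-T_*,T_*]$. Let $\mathcal F_2$ consist of the functions $(p_1-p_2)/(p_1+p_2)$ with $p_1,p_2\in\mathcal N$, extended by zero outside $[-T_*,T_*]$. Throughout, $0/0=0$.

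Put $x_j=\ln(n^2|\mathcal F_j|)$. Call a prior with marginal density $p$ *acceptable* if, for $j=1,2$ and every nonzero $F\in\mathcal F_j$,
$$\Big|\frac1n\sum_{i=1}^nF(X_i)-\int Fp\Big|<\Big(\frac{2x_j}{n}\int F^2p\Big)^{1/2}+\frac{x_j\|F\|_\infty}{n}. \tag{2.5}$$
Fix a sequence in $\mathcal G$ whose marginal densities are $L^1$-dense among those from $\mathcal G$. Let $\hat G$ be its first acceptable member, and let $\hat p,\hat\Phi$ correspond to $\hat G$. With $H(x,L)=\max(-L,\min(x,L))$, define
$$\hat\beta_n(y)=\begin{cases}y-H(\hat\Phi(y)/\hat p(y),\,L+2|y|),&|y|\le T_*,\\ H(y-\hat\Phi(y)/\hat p(y),\,L),&|y|>T_*.\end{cases} \tag{2.6}$$
If no member of the sequence is acceptable, put $\hat\beta_n=0$.

## 3. Upper and lower bounds for the prior risk

Let $\mathcal A$ be the event that the true prior $G\in\mathcal G$ is acceptable. Bernstein's inequality gives $P(\mathcal A)\ge1-4n^{-2}$, and $\hat G$ exists on $\mathcal A$. Write
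$$\Delta p=\hat p-p,\qquad\Delta\Phi=\hat\Phi-\Phi,\qquad\bar p=\hat p+p,\qquad D_T=\{y:T\le|y|\le2T\}.$$
The notation $u\lesssim v$ means $u\le C(\ln n)^Cv$, where $C$ depends only on $q,\tau,K,\lambda,M$. The two lemmas below assume $q\in\mathcal Q(\lambda)$, $\tau\ge2$ and $6\le\lambda\le2K$. All proofs are in the Appendix.

LEMMA 1. *On $\mathcal A$, for $0<h\le h_0$,*
$$\|(1+y^2)(\Delta p-W_h*\Delta p)\|_2\lesssim\varepsilon(h/h_0)^{1/8}+n^{-1/2}, \tag{3.1}$$
$$\|(1+y^2)\Delta p\|_2+\|\Delta\Phi\|_2\lesssim\varepsilon, \tag{3.2}$$
$$\int_{|y|\le T_*}(\Delta p)^2/\bar p\lesssim\eta_n. \tag{3.3}$$

By (3.2), $T\int_{D_T}|\Delta\Phi|\lesssim\varepsilon T^{3/2}$. The main step is to show that this bound stops growing at $T=L$.

LEMMA 2. *On $\mathcal A$, we have $T\int_{D_T}|\Delta\Phi|\lesssim\rho$ for every $T\in\mathcal T$.*

THEOREM 1. *Let $\tau\ge2$ be an integer and $6\le\lambda\le2K$. For every $q\in\mathcal Q(\lambda)$ and every $M$, the estimator* (2.6) *satisfies*
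$$\sup_{G\in\mathcal G}R_n\le Cn^{-\gamma}(\ln n)^C$$
*for large $n$, where $\gamma$ is given by* (1.3).

THEOREM 2. *Let $\tau\ge1$ be an integer, $K>1$ and $1<\lambda\le2K$. Put*
$$\vartheta=\min\Big\{\frac{\tau}{2K+\lambda-1},\ \frac{\tau-1}{2K-1/2}\Big\},\qquad\gamma_1=\frac{\tau-3\vartheta/2}{2\tau+1}. \tag{3.4}$$
*There exist $q\in\mathcal Q(\lambda)$ and $M$ with the following properties.*

(i) *$R_n^*\ge n^{-\gamma_1-o(1)}$ along a sequence $n\to\infty$.*

(ii) *For every sequence of EB estimators there is a fixed prior in $\mathcal G$, with a bounded density and no exceptional points, such that $\limsup_n n^{\gamma'}R_n=\infty$ for all $\gamma'>\gamma_1$.*

COROLLARY 1. *Under the conditions of Theorem 1, suppose that*
$$(\tau-1)(2\lambda-1)\ge4K-1. \tag{3.5}$$
*Then $\gamma$ is the supremum of the numbers $\gamma'$ such that $R_n^*=O(n^{-\gamma'})$ for all $q\in\mathcal Q(\lambda)$ and all $M$. In particular, if $\tau\ge2$ and $\lambda=2K\ge6$, this supremum equals*
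$$\frac{\tau}{2\tau+1}\cdot\frac{8K-5}{8K-2}.$$

*Remark.* For any $K$ and $\lambda$, condition (3.5) holds for all large $\tau$. To compare the exponents, take $\tau=2$ and $\lambda=2K=6$. The exponent (1.2) is then $2/9$ and the optimal exponent is $19/55$, while the exponent for the posterior risk is $4/5$.

## 4. The example

Assume the conditions of Theorem 2 and put $\alpha=\tau-\vartheta(2K-1/2)$. By (3.4),
$$1\le\alpha\le\tau,\qquad\alpha\ge\vartheta(\lambda-1/2),\qquad0\le\vartheta\le\tau/2. \tag{4.1}$$
Let $b$ be the gamma density with $\tilde b(\omega)=(1+\mathrm i\omega)^{-\alpha}$. For a function $s\ge0$, put
$$q_s=\frac{b+s}{1+\int s},\qquad \|s\|_*=\int(1+|x|)^\lambda s(x)dx+\sup_x(1+|x|)s(x)+\sup_\omega\frac{|\tilde s(\omega)|+|\tilde s'(\omega)|}{|\tilde b(\omega)|}.$$
If $\|s\|_*\le1/2$, then $q_s\in\mathcal Q(\lambda)$ with $Q=2\alpha+1$.

The error density of Theorem 2 is $q_s$, where $s$ is a sum of groups of narrow spikes. Each group consists of one spike at a point $a$ and a train of spikes at much more distant points $z_1,\dots,z_T$. For the priors that we use, an observation near $z_l+a$ has two explanations:
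$$(\Theta,\xi)\approx(a,z_l)\qquad\text{or}\qquad(\Theta,\xi)\approx(z_l,a).$$
We perturb the prior so that one explanation gains what the other loses. Near $z_l+a$, the Bayes estimator then changes by an amount of order $z_l$, while $p$ hardly changes. The visible change in $p$ occurs elsewhere, where $p$ is large and the change is hard to detect. The following lemma describes one group.

LEMMA 3. *There is $M=M(\tau,K,\lambda)$ with the following property. Let $j\ge1$ be an integer, let $\epsilon_1>0$, and let $s_0\in C_c^\infty$ be nonnegative with $\|s_0\|_*\le1/4$. Then there exist a nonnegative $s_1\in C_c^\infty$ with $\|s_1\|_*<\epsilon_1$, an integer $n>j$, a number $\epsilon_2>0$, and finitely many densities $g_\sigma\in C_c^\infty$ bounded by $M$, such that the following holds for $q=q_{s_0+s_1+s_2}$ whenever $s_2\ge0$ and $\|s_2\|_*\le\epsilon_2$.*

(a) *Each $g_\sigma$ belongs to $\mathcal G$ and has no exceptional points.*

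(b) *If $f$ is a density supported in $[-j,j]$ and $1/j\le t\le1$, then every EB estimator has $R_n\ge n^{-\gamma_1-1/j}$ at one of the priors $(1-t)f+tg_\sigma$.*

## 5. Discussion

The three factors in (1.2) are of different kinds. The factor $\tau/(2\tau+1)$ cannot be improved under C1 and C2, however large $K$ and $\lambda$ are. The two moment factors can be improved. In the range of Corollary 1, they are replaced by a single factor which depends only on the total number of moments, $2K+\lambda$.

Theorem 1 allows exceptional points at unknown positions, whereas the priors of Theorem 2 have none. In the range of Corollary 1, therefore, finitely many jumps do not change the optimal exponent. Pensky (2002) observed the same for the rate of her estimator.

The lower bound concerns a specially constructed error density and holds along a subsequence of sample sizes. It does not exclude faster rates for particular families, such as gamma or double-exponential errors. The estimator (2.6) uses $\tau,K,\lambda$ and $M$, and is meant to identify the rate rather than to be computed. We have not determined the optimal exponent when $\tau=1$, when $\lambda<6$, or when (3.5) fails. If only (3.5) fails, the exponent lies between $\gamma$ and $\gamma_1$.

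## 6. Appendix

We begin with the lower bound.

PROOF OF LEMMA 3. Let $h\to0$ through reciprocals of integers, and put
$$n=h^{-2\tau-1},\qquad T=\lfloor h^{-\vartheta}\rfloor,\qquad\eta=h^{1/(12j)},\qquad a=\eta^{-1/(4K+1)},\qquad R=48j\tau.$$
By (4.1) and the definition of $\alpha$,
$$h^\alpha T^{\lambda-1/2}\le1,\qquad h^{\tau-\alpha}T^{2K-1/2}\le1,\qquad\eta a^{4K}\to0,\qquad\eta^R=h^{4\tau}. \tag{6.1}$$
Constants in this proof may depend on $j$ and $s_0$, but not on $h,\sigma,f,t$. We write $O(h^\infty)$ for a quantity which is $O(h^N)$ for every $N$. The number $\epsilon_2$ is chosen after $h$. The $g_\sigma$ will be finitely many smooth compactly supported functions, and $s_2*f\le\epsilon_2$. We may therefore assume that all contributions of $s_2$ below are $O(h^{4\tau})$, and that $\|s_0+s_1+s_2\|_*\le1/2$.

(i) *The spikes.* Fix a smooth density $\phi$ supported in $[-1/10,1/10]$. Let
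$$z_l=(2T+l)a^2+Y_l,\quad l=1,\dots,T,\qquad S(\omega)=\sum_lz_le^{-\mathrm i\omega z_l},$$
where the $Y_l$ are independent with density $\phi$. Since $\phi$ is smooth, $|\boldsymbol ES(\omega)|\le CT^2a^2(1+|\omega|)^{-\alpha}$. The terms of $S$ are bounded by $4Ta^2$, and the Lipschitz constant of $S$ is polynomial in $1/h$. As in the classical argument of Salem and Zygmund (1954), apply Hoeffding's inequality on a grid of polynomial size. This shows that the $Y_l$ can be fixed so that
$$|S(\omega)|\le CTa^2\big[\sqrt{T\ln(1/h)}+T(1+|\omega|)^{-\alpha}\big],\qquad|\omega|\le h^{-2}. \tag{6.2}$$
With $\delta_x$ denoting the unit mass at $x$, define
$$\mu_1=\eta\delta_a,\qquad\mu_2=\eta T^{-3/2}\sum_l\delta_{z_l},\qquad\mu=\mu_1+\mu_2,\qquad s_1=h^\alpha\phi_h*\mu.$$

The first two terms of $\|s_1\|_*$ are $O(\eta a^{2\lambda}h^\alpha T^{\lambda-1/2})$ and $O(\eta a^2h^{\alpha-1})$, and both tend to zero. For the third term, put
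$$A(\omega)=h^\alpha\tilde\phi(h\omega)/\tilde b(\omega)=\tilde\phi(h\omega)(h+\mathrm ih\omega)^\alpha.$$
Then $|A(\omega)|\le\min\{C,h^\alpha(1+|\omega|)^\alpha\}$, and $A(\omega)=O(h^\infty)$ for $|\omega|>h^{-2}$. By (6.2),
$$\frac{|\tilde s_1|+|\tilde s_1'|}{|\tilde b|}\le C\eta a+\eta T^{-3/2}|AS|\le C\eta a^2\big[\sqrt{\ln(1/h)}+h^\alpha T^{1/2}\big].$$
This tends to zero by (6.1), since $\lambda>1$. Hence $\|s_1\|_*\to0$.

(ii) *The priors.* Let $\psi$ be a Meyer wavelet of Schwartz class (Daubechies (1992)). It is real, its integer translates are orthonormal, and $\tilde\psi$ is supported in $\{1\le|\omega|\le10\}$. For $\sigma\in\{-1,1\}^{1/h}$ and $0\le r\le R+1$, define
$$u_0(y)=\eta h^\tau\sum_{m=1}^{1/h}\sigma_m\psi(y/h-m),\qquad\tilde u_r=A^r\tilde u_0,\qquad\tilde v_r=\tilde u_r/\tilde b.$$
Then
$$b*v_r=u_r,\qquad h^\alpha\phi_h*v_r=u_{r+1}. \tag{6.3}$$
Each of $u_r$, $h^\alpha v_r$ and $(xb)*v_r$ has the same form as $u_0$, with $\psi$ replaced by a real function whose Schwartz seminorms are bounded uniformly in $h$. Indeed, after rescaling, the multipliers involved are products of powers of $\tilde\phi(\omega)$ and $h+\mathrm i\omega$ with bounded coefficients, and these are uniformly smooth on the support of $\tilde\psi$. Thus the $i$-th derivatives of the three functions are $O(\eta h^{\tau-i})$. Outside $J=[-1/2,3/2]$ they are $O(h^\infty)$, even after multiplication by any polynomial.

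Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to one on $[-1,2]$ and supported in $[-2,3]$. Put $v_r^*=\zeta(v_r-c_r)$, where $c_r$ is chosen so that $\int v_r^*=0$. Since $\int v_r=0$, the difference $v_r^*-v_r$ is $O(h^\infty)$ in every Schwartz seminorm. Take $B=C_0\eta h^\tau$, with $C_0\ge1$ so large that $|v_r^*|\le\frac12Bh^{-\alpha}\zeta$ for all $r\le R$. Define signed measures
$$\nu_0=\delta_0,\qquad\nu_r=(\mu_1-\mu_2)*(-\mu)^{*(r-1)},\quad r\ge1,$$
and put $g_\sigma=g_0+d_\sigma$, where
$$g_0=c_0\,\phi(\cdot+10)+\eta\,\phi(\cdot+10-a)+Bh^{-\alpha}\sum_{r=0}^R|\nu_r|*\zeta,\qquad d_\sigma=\sum_{r=0}^R\nu_r*v_r^*. \tag{6.4}$$
Here $c_0=1-O(\eta)$ is chosen so that $\int g_0=1$. Since $|d_\sigma|\le g_0/2$ and $\int d_\sigma=0$, each $g_\sigma$ is a density.

(iii) *Proof of* (a). The mass of $\mu$ is at most $2\eta$, and $|\nu_r|\le\mu^{*r}$. Also $\int|x|^{2K}d\mu\le C\eta a^{4K}T^{2K-1/2}$. By (6.1), the second and third terms of $g_0$ contribute $o(1)$ to its moment of order $2K$. They also contribute $o(1)$ to its $C^\tau$ norm. Since $\int|x|q\le\alpha+1$, for small $h$ the moment of $g_\sigma$, its supremum, and the $C^\tau$ norms of $q*g_0$ and $(xq)*g_0$ are bounded in terms of $\tau,K,\lambda$ alone.

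It remains to check that $q*d_\sigma$ and $(xq)*d_\sigma$ tend to zero in $C^\tau$. The contribution of $b$ is $O(\eta)$ by (ii). That of $s_0$ is $O(h^\infty)$, because $s_0$ is smooth and $\tilde v_r$ vanishes for $|\omega|<1/h$. Finally, the integral of $(1+|x|)s_1(x)$ over any interval of length five is $O(\eta a^2h^\alpha)=O(h^\alpha)$, while $\|v_r^*\|_{C^\tau}=O(\eta h^{-\alpha})$. So the contribution of $s_1$ is $O(\eta)$. This proves (a).

(iv) *The marginal densities are close.* Write $p_\sigma=q*g_\sigma$ and $p_0=q*g_0$, and let $c_q\in[1/2,1]$ be the normalizing factor of $q$. We have $\nu_1+\mu=2\mu_1$, and $\nu_r+\mu*\nu_{r-1}=0$ for $r\ge2$. By (6.3), the sum telescopes:
$$(b+s_1)*\sum_{r=0}^R\nu_r*v_r=u_0+2\eta u_1(\cdot-a)+\mu*\nu_R*u_{R+1}.$$
Therefore $p_\sigma-p_0=e_1+e_2$, where
$$e_1=c_q\big[u_0I_J+2\eta u_1(\cdot-a)I_{a+J}\big],\qquad\|e_2\|_1=O(h^{4\tau}),$$
and $I$ denotes an indicator. The first two terms of $g_0$, convolved with $b$, give $p_0\ge c$ on $J$ and $p_0\ge c\eta$ on $a+J$. Hence $|e_1|\le p_0/2$ for small $h$. Since $|p_\sigma-p_0|\le p_0/2$, we also have $|e_2|\le p_0$. The Kullback–Leibler divergence thus satisfies
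$$\mathrm{KL}(p_\sigma,p_0)\le\int\frac{(e_1+e_2)^2}{p_0}\le2\int\frac{e_1^2}{p_0}+2\|e_2\|_1=O(\eta^2h^{2\tau}). \tag{6.5}$$
By convexity, the same bound holds after $g_\sigma$ and $g_0$ are both mixed with $f$ as in (b).

(v) *The Bayes estimators are far apart.* Let $E=\bigcup_l(z_l+a+J)$. For $r\le R+1$, an atom of $\mu^{*r}$ is a sum of $r$ points from $\{a,z_1,\dots,z_T\}$. For small $h$, the only such sum within $a/2$ of $z_l+a$ is $z_l+a$ itself. Indeed, sums containing no $z$ are too small, sums containing two or more are too large, and the gaps between the $z_l$ are much larger than $Ra$. The atom $z_l+a$ does not occur in
$$\nu_2=\mu_2*\mu_2-\mu_1*\mu_1.$$
Consequently the prior $(1-t)f+tg_\sigma$ vanishes within distance $a/3$ of $E$. On $E$, the contribution of $s_0$ to the marginal density is zero and that of $b$ is $O(e^{-a/4})$.

The convolutions of $s_1$ with $f$ and with the first two terms of $g_0$ vanish on $E$. So do its convolutions with the terms of (6.4) for which $r\ne1$. At $y=z_l+a+x$, $x\in J$, two contributions remain. By (6.3), up to $O(h^\infty)$, they are
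$$tc_q\eta^2T^{-3/2}(B+u_2(x))\qquad\text{from }|\theta-(a+x)|\le h,$$
$$tc_q\eta^2T^{-3/2}(B-u_2(x))\qquad\text{from }|\theta-(z_l+x)|\le h.$$
Thus the marginal density on $E$ is at least
$$c\eta^3h^\tau T^{-3/2}\ge ch^{2\tau}. \tag{6.6}$$
The neglected contributions are $O(h^{4\tau})$, and $|\theta|=O(Ta^2)=O(h^{-\tau})$ on the support of the prior. The Bayes estimator is therefore
$$\beta_\sigma(z_l+a+x)=\frac{z_l+a}{2}-\frac{z_l-a}{2B}\,u_2(x)+O(1),\qquad x\in J. \tag{6.7}$$

By the Varshamov–Gilbert bound, there is a set $\Sigma$ of at least $2^{1/(8h)}$ sign vectors, any two of which differ in at least $1/(8h)$ places. We have $|A|\ge\cos1>1/2$ on the support of $\tilde u_0$. By orthonormality, the functions $u_2$ for two distinct members of $\Sigma$ are at distance at least $cB$ in $L^2(\mathbb R)$, and hence also in $L^2(J)$. As $z_l-a\ge Ta^2\to\infty$, (6.7) gives
$$\int_E(\beta_\sigma-\beta_{\sigma'})^2\ge cT^3,\qquad\sigma\ne\sigma'\in\Sigma. \tag{6.8}$$

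By (6.5), the divergences of the laws of the sample from one common law are $O(\eta^2/h)=o(\ln|\Sigma|)$. Fano's lemma then shows that every rule for identifying $\sigma$ errs with probability at least $1/2$ for some $\sigma\in\Sigma$ (see Tsybakov (2009), Chapter 2, for both tools). Apply this to the rule which selects the $\beta_\sigma$ nearest to $\hat\beta_n$ in $L^2(E)$. By (6.6) and (6.8), for some $\sigma$,
$$R_n\ge c\eta^3h^\tau T^{3/2}\ge c'h^{1/(4j)}n^{-\gamma_1}.$$
This exceeds $n^{-\gamma_1-1/j}$ for small $h$, which proves (b). $\square$

PROOF OF THEOREM 2. Apply Lemma 3 for $j=1,2,\dots$ in turn, and denote its output by $s^{(j)}$, $n_j$, $\epsilon_2^{(j)}$ and $g_\sigma^{(j)}$. At step $j$ take
$$s_0=\sum_{i<j}s^{(i)},\qquad\epsilon_1=2^{-j}\min\{1/4,\epsilon_2^{(1)},\dots,\epsilon_2^{(j-1)}\}.$$
Then $s=\sum_js^{(j)}$ satisfies $\|s\|_*\le1/4$ and $\|\sum_{i>j}s^{(i)}\|_*\le\epsilon_2^{(j)}$. So $q=q_s$ belongs to $\mathcal Q(\lambda)$, and (a) and (b) hold for every $j$. Taking $t=1$ gives (i).

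For (ii), let $\mathcal C$ be the convex hull of all the $g_\sigma^{(j)}$, and let $\bar{\mathcal C}$ be its closure in the norm
$$\|g\|_1+\|g\|_\infty+\|q*g\|_{C^\tau}+\|(xq)*g\|_{C^\tau}.$$
This is a bounded, convex, complete metric space. Its members are bounded densities in $\mathcal G$ without exceptional points. Fix a sequence of estimators. By Fatou's lemma, $R_n$ is lower semicontinuous on $\bar{\mathcal C}$, so the sets
$$\mathcal C_m=\{g\in\bar{\mathcal C}:R_n\le mn^{-\gamma_1-1/m}\text{ for all }n\ge m\},\qquad m=1,2,\dots,$$
are closed.

Suppose that some $\mathcal C_m$ has nonempty interior. The interior then contains some $f\in\mathcal C$, which has compact support. For a fixed small $t>0$, it also contains $(1-t)f+tg_\sigma^{(j)}$ for all $j$ and $\sigma$. This contradicts (b) for large $j$. By Baire's theorem, some $g\in\bar{\mathcal C}$ lies outside every $\mathcal C_m$, and this $g$ satisfies (ii). $\square$

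We turn to the upper bound, for which two further lemmas are needed.

LEMMA 4. *For $T\in\mathcal T$ and $h=h_T$,*
$$\|\Pi_{T,s}\|_\infty\le\frac{C}{(1+|s|)h},\qquad\|(1+|x|)\Pi_{T,s}\|_2\le\frac{C}{(1+|s|)\sqrt h}.$$
*Moreover, $\Pi_{T,s}(x)$ is Lipschitz in $(s,x)$ with constant $Cn^2$.*

PROOF OF LEMMA 4. We have
$$\tilde f_s(\omega)=\frac1{2\sqrt\pi}\int e^{-u^2/4}\,\tilde q(\omega-u)\,e^{\mathrm is(\omega-u)}du.$$
By (2.1), C2 and one integration by parts in $u$, $|\tilde f_s(\omega)|\le C|\tilde q(\omega)|/(1+|s|)$. The same argument with $xe^{-x^2}$ in place of $e^{-x^2}$ gives the same bound for $\tilde f_s'$. Since $|\tilde q(-\omega)|=|\tilde q(\omega)|$, we obtain
$$|\tilde\Pi_{T,s}(\omega)|+|\tilde\Pi_{T,s}'(\omega)|\le C(1+|s|)^{-1}(1+h|\omega|)^{-3}.$$
Fourier inversion and Plancherel's identity give the two inequalities. The Fourier transforms of $\partial_s\Pi_{T,s}$ and $\partial_x\Pi_{T,s}$ are bounded by $C(1+|\omega|)(1+h|\omega|)^{-3}$, whose integral is at most $Ch^{-2}\le Cn^2$. $\square$

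LEMMA 5. *Let $F\in C_c^\infty(\mathbb R^2)$ satisfy $F(0,\cdot)=0$, and let $\Gamma$ be a finite signed measure. For $T\ge1$ and any $N$,*
$$\Big\|\int F\Big(\frac{y-\theta}T,\frac yT\Big)q(y-\theta)\,\Gamma(d\theta)\Big\|_{L^2(dy)}\le C\big(T^{-1}\|q*\Gamma\|_2+T^{-N}|\Gamma|(\mathbb R)\big),$$
*where $C$ depends only on $F$, $q$ and $N$.*

PROOF OF LEMMA 5. Since $F(0,\cdot)=0$,
$$F(u,v)=(2\pi)^{-2}\iint\tilde F(s,t)(e^{\mathrm isu}-1)e^{\mathrm itv}\,ds\,dt.$$
By Minkowski's inequality and Plancherel's identity, the left side in the lemma is at most
$$C\iint|\tilde F(s,t)|\,\big\|(\tilde q(\cdot-s/T)-\tilde q)\,\tilde\Gamma\big\|_2\,ds\,dt.$$
For $|s|\le T$, the norm is at most $C|s|T^{-1}\|q*\Gamma\|_2$ by (2.1). For $|s|>T$, it is at most $C\|q\|_2|\Gamma|(\mathbb R)$, and $\tilde F$ decreases rapidly. $\square$

We shall use Lemma 5 with $T\ge L$ and $N=\kappa+1$, so that $T^{-N}\le\varepsilon/T$. Fix smooth compactly supported functions $\chi$ and $\chi_1$ with values in $[0,1]$. Let $\chi=1$ on $[-1/16,1/16]$ and $\chi=0$ outside $[-1/8,1/8]$. Let $\chi_1=1$ on $\{1/2\le|v|\le4\}$ and $\chi_1=0$ on $[-1/4,1/4]$. The lemma applies to
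$$F_1(u,v)=\chi(u)\chi_1(v)\frac{u}{v-u},\qquad F_2(u,v)=\chi(v-u)\chi_1(v).$$

On $\mathcal A$, both $G$ and $\hat G$ satisfy (2.5). Hence
$$\Big|\int F\,\Delta p\Big|\lesssim\Big(\frac1n\int F^2\bar p\Big)^{1/2}+\frac{\|F\|_\infty}n+n^{-10},\qquad F\in\mathcal F. \tag{6.9}$$
The sixth moment of $\bar p$ is bounded. Also, $\bar p$ is bounded, and it is Lipschitz on each half-line outside $[-M,M]$. So $\bar p(y)^2\le C\int_{|x|\ge|y|}\bar p\le Cy^{-6}$ for $|y|>M$, and
$$\bar p(y)\le C(1+|y|)^{-2}\quad\text{for all }y. \tag{6.10}$$

PROOF OF LEMMA 1. Put $m_h(y)=h^{-1}\int_{y-h}^{y+h}\bar p$. We claim that, for all $y$ and $0<h\le1$,
$$|W_h*\Delta p(y)|\lesssim\sqrt{m_h(y)/(nh)}. \tag{6.11}$$
If $nh\,m_h(y)\le C$, this follows from the trivial bound $|W_h*\Delta p|\le Cm_h$. That case covers $h<1/n$ and $|y|>n$. In the remaining case (6.11) follows from (6.9).

Let $Z_h=(W_{h/2}-W_h)*\Delta p$. It also obeys (6.11), and it is bounded. So the integral of $(1+y^2)^2Z_h^2$ over the $h$-neighborhood of the exceptional points of $G$ and $\hat G$ is $\lesssim\min(h,1/n)$. Elsewhere $|Z_h|\le Ch^\tau$, and therefore $Z_h^2\lesssim h^{\tau/2}(m_h/(nh))^{3/4}$. By Hölder's inequality,
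$$\int(1+|y|)^4m_h^{3/4}\le\Big(\int(1+|y|)^6m_h\Big)^{3/4}\Big(\int(1+|y|)^{-2}\Big)^{1/4}\le C.$$
Since $\tau/2-3/4\ge1/4$, for $h\le h_0$ we get
$$\|(1+y^2)Z_h\|_2^2\lesssim\varepsilon^2(h/h_0)^{1/4}+\min(h,1/n).$$
Summing the norms over $h,h/2,h/4,\dots$ gives (3.1). By (6.11), $\|(1+y^2)W_{h_0}*\Delta p\|_2\lesssim\varepsilon$. Together with (3.1), (2.2) and C2, this gives (3.2).

The proof of (3.3) is a version of the testing argument of Birgé (1983). All integrals are now over $[-T_*,T_*]$. Choose $p_1,p_2\in\mathcal N$ approximating $\hat p$ and $p$, and put
$$F=\frac{p_1-p_2}{p_1+p_2},\qquad D=\int F(p_1-p_2)=\int F^2(p_1+p_2).$$
Since $|F|\le1$ and $x_2\le Cn\eta_n$, inequality (2.5) yields $D\le C\eta_n+C\sqrt{\eta_n(D+\eta_n)}$. Thus $D\le C\eta_n$. The function $(u-v)^2/(u+v)$ is Lipschitz on $[0,\infty)^2$, so (3.3) follows. $\square$

PROOF OF LEMMA 2. Put $h=h_T$ and $w=W_h*\Delta\Phi$.

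(i) *The high frequencies.* By (2.2), (3.1) and the Cauchy–Schwarz inequality,
$$T\int_{D_T}|\Delta\Phi-w|\lesssim T^{3/2}\big[\varepsilon(L/T)^{3/2}+\varepsilon h_0^{1/2}\big].$$
This is $\lesssim\rho$ if $(L/T)^3\ge h_0$. Otherwise we use the smoothness of $\Delta\Phi$, which has no exceptional points near $D_T$. The left side is then at most
$$CT^2h^\tau=CL^2\varepsilon(L/T)^{12\tau-2}\le CL^2\varepsilon^2\le C\rho.$$
It remains to bound $T\int_{D_T}|w|$.

(ii) *Two representations of $w$.* Let $d=W_h*(\hat G-G)$ and $\Gamma(\theta)=\theta d(\theta)$. Then
$$w=(xq)*d,\qquad q*\Gamma=y\,(W_h*\Delta p)-w.$$
By (3.2), $\|q*\Gamma\|_2\lesssim\varepsilon$. Put
$$\Gamma_1(\theta)=(1-\chi(\theta/T))\Gamma(\theta),\qquad e(x)=(1-\chi(x/T))\,xq(x),\qquad U=q*\Gamma_1,\qquad V=e*d.$$
The moment conditions give
$$\|\Gamma_1\|_1\le CT^{1-2K},\qquad\|e\|_1\le CT^{1-\lambda}. \tag{6.12}$$

Let $E_1=w-V$, $E_2=w+U$ and $D_T^*=\{T/2\le|y|\le4T\}$. On $D_T^*$, the function $E_1$ is the integral in Lemma 5 with $F=F_1$. The function $E_2$ is $y(W_h*\Delta p)$ minus that integral with $F=F_2$. By Lemma 5 and (3.2),
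$$\|E_1\|_{L^2(D_T^*)}+\|E_2\|_{L^2(D_T^*)}\lesssim\varepsilon/T.$$
On the whole line, the $L^2$ norms of $E_1$ and $E_2$ are bounded, by C1 and Young's inequality.

Thus $w$ is close both to $-U$, which involves the tail of the prior, and to $V$, which involves the tail of the error. We multiply the two representations. Since $-UV=(w-E_1)(w-E_2)$,
$$w^2\le-2UV+E_1^2+E_2^2.$$
Put $P(a)=\int e^{-(y-a)^2}U(y)V(y)\,dy$. The integral $\int_{D_T}e^{-(y-a)^2}da$ is bounded, is bounded away from zero for $y\in D_T$, and is $O(e^{-T^2/4})$ for $y\notin D_T^*$. By the Cauchy–Schwarz inequality,
$$\int_{D_T}|w|\le C\int_{D_T}\Big(\int e^{-(y-a)^2}w^2(y)\,dy\Big)^{1/2}da\lesssim\int_{D_T}|P(a)|^{1/2}da+\varepsilon T^{-1/2}. \tag{6.13}$$

(iii) *The product.* By Fubini's theorem,
$$P(a)=\iint\Gamma_1(\theta)e(z)B(a-\theta,a-z)\,d\theta\,dz,\qquad B(s,t)=\int f_s(x)\,d(x+t)\,dx.$$
By (2.4), $B(s,t)=\int\Pi_{T,s}(t-y)\Delta p(y)\,dy$. Lemma 4, (6.10) and the inequality $1+|t|\le(1+|y|)(1+|t-y|)$ give
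$$\int\Pi_{T,s}^2(t-y)\bar p(y)\,dy\le Ch^{-1}(1+|s|)^{-2}(1+|t|)^{-2}.$$
Now apply (6.9), using $nh\ge T^2$ from (2.3). For $|s|,|t|\le n^2$ we obtain
$$|B(s,t)|\lesssim(nh)^{-1/2}\,\ell(s)\ell(t),\qquad\text{where }\ell(s)=(1+|s|)^{-1}+T^{-1}.$$
The function $B$ is bounded everywhere. By the sixth moment conditions, the remaining values of $(s,t)$ contribute $O(n^{-10})$ to $P(a)$ for $a\in D_T$. Hence
$$|P(a)|\lesssim(nh)^{-1/2}\,(\ell*|\Gamma_1|)(a)\,(\ell*|e|)(a)+n^{-10}.$$

Since $\sup_x\int_{D_T}\ell(a-x)\,da\le C\ln n$, the Cauchy–Schwarz inequality and (6.12) give
$$T\int_{D_T}|P(a)|^{1/2}da\lesssim(nh)^{-1/4}\,T^{(3-\kappa)/2}+T^2n^{-5}.$$
Here $(nh)^{-1/4}=\varepsilon^{1/2}(T/L)^3$, so the first term equals $\rho\,(T/L)^{(9-\kappa)/2}\le\rho$. The second term is at most $n^{-4}$. Finally, $\varepsilon T^{1/2}\le\rho$ by (2.3). Substitution in (6.13) completes the proof. $\square$

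PROOF OF THEOREM 1. Since $|\hat\beta_n|\le4T_*$ and $T_*^2\le n$, the complement of $\mathcal A$ contributes $O(n^{-1})$ to $R_n$. We work on $\mathcal A$.

For $\Lambda>0$, put $m=H(\Phi/p,\Lambda)$ and $\hat m=H(\hat\Phi/\hat p,\Lambda)$. Since $mp=H(\Phi,\Lambda p)$, we have $|\hat m\hat p-mp|\le|\Delta\Phi|+\Lambda|\Delta p|$. The identity
$$(\hat m-m)\bar p=2(\hat m\hat p-mp)-(\hat m+m)\Delta p,$$
which is also used by Chen and Wu (2026), gives $|\hat m-m|\bar p\le2|\Delta\Phi|+4\Lambda|\Delta p|$. Multiplying by $|\hat m-m|\le2\Lambda$ and using the arithmetic–geometric mean inequality, we get
$$(\hat m-m)^2\bar p\le8\Lambda|\Delta\Phi|+16\Lambda^2(\Delta p)^2/\bar p. \tag{6.14}$$
The same holds with $\Psi=yp-\Phi$ in place of $\Phi$.

(i) *The region $|y|\le T_*$.* Take $\Lambda=L+2|y|$. If $|\xi|>L+2|X|$, then $|\xi|>L$ and $|\Theta|>L/2$. By Jensen's inequality and independence,
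$$\int(\Phi/p-m)^2p\le\boldsymbol E[\xi^2I(|\xi|>L)]\,P(|\Theta|>L/2)\le CL^{2-\lambda-2K}=C\varepsilon L\le C\rho.$$
By (3.2) on $[-L,L]$, and by Lemma 2 on the $O(\ln n)$ sets $D_T$,
$$\int_{|y|\le T_*}\Lambda|\Delta\Phi|\lesssim\rho.$$
By (3.3), the last term of (6.14) has integral $\lesssim T_*^3n^{-\tau/(\tau+1)}$. This is at most $\rho$ provided that $\gamma(2K+1)/(2K-2)\le\tau/(\tau+1)$. That condition holds because, for $K\ge3$ and $\tau\ge2$,
$$\Big(1-\frac3{2\kappa}\Big)\frac{2K+1}{2K-2}\le\frac{8K-5}{8K-2}\cdot\frac{2K+1}{2K-2}\le\frac53\le\frac{2\tau+1}{\tau+1}.$$

(ii) *The region $|y|>T_*$.* The error made by truncating $\beta=\Psi/p$ at level $L$ is at most
$$\boldsymbol E[\Theta^2I(|\Theta|>T_*/2)]+\boldsymbol E[\Theta^2I(|\Theta|>L)]\,P(|\xi|>T_*/2)\le C(T_*^{2-2K}+\varepsilon L)\le C\rho.$$
By (6.14) for $\Psi$, it remains to bound the integral of $L|\Delta\Psi|+L^2|\Delta p|$ over this region. By (3.2), the second term contributes $\lesssim\varepsilon L^{1/2}$.

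For the first term, write $\Delta\Psi=q*\Gamma$ with $\Gamma(d\theta)=\theta(\hat G-G)(d\theta)$. By (3.2), $\|q*\Gamma\|_2\lesssim\varepsilon$. Split $\Gamma$ by means of $\chi(\theta/T)$. Apply Lemma 5 with $F_2$ to the inner part, and the moment condition to the outer part. This gives
$$\int_{D_T}|\Delta\Psi|\lesssim\varepsilon T^{-1/2}+T^{1-2K},\qquad T\ge T_*.$$
Summing over $T=T_*,2T_*,\dots$ and multiplying by $L$, we obtain a bound $\lesssim\varepsilon L^{1/2}+T_*^{2-2K}\le2\rho$. Hence $R_n\lesssim\rho=n^{-\gamma}$. $\square$

PROOF OF COROLLARY 1. Condition (3.5) says that the minimum in (3.4) is attained by its first term. Then $\gamma_1=\gamma$, and Theorems 1 and 2 apply. If $\lambda=2K$, condition (3.5) reduces to $\tau\ge2$. $\square$
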